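\documentclass[10pt,aps,notitlepage,onecolumn,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bd}{\mathrm{d}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\Kc}{K^{\mathrm{cub}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{The cubic-kernel bounds on Grothendieck constants hold at every order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bene and Vértesi conjectured that hemispheres are the best binary strategies for a cubic kernel on the sphere $S^{d-1}$, and deduced a conditional lower bound on each Grothendieck constant $K_G(d)$.
We prove all of these bounds.
For $4\leq d\leq45$, we establish the optimality of hemispheres.
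For $d\geq46$, we obtain larger bounds from a recent Gaussian inequality of Heilman, Jones, and Malavolta.
For $4\leq d\leq9$, we also exceed the conjectured values, with kernels for which hemispheres are no longer optimal.
In particular, $K_G(4)>3/2$, $K_G(5)\geq1.5493$, $K_G(9)\geq1.6420$, and $K_G(24)\geq1.7185$.
\end{abstract}

\maketitle

\section{Introduction}

Grothendieck's inequality~\cite{Gro53} says that replacing signs by unit vectors increases the maximum of a bilinear form by at most a universal factor $K_G$.
For vectors in $\RR^d$, the best factor is the constant $K_G(d)$ of order $d$.
These numbers govern the violations of correlation Bell inequalities~\cite{Tsi87,AGT06}, and the only nontrivial one known exactly is $K_G(2)=\sqrt2$~\cite{Kri79}.

At small orders, lower bounds have mostly come from finite matrices solved by computer.
Designolle, Vértesi, and Pokutta~\cite{DVP} proved $K_G(3)\geq1.43670$, $K_G(4)\geq1.48579$, and $K_G(5)\geq1.49339$, which set the record up to $d=9$.
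Márton et al.~\cite{MDBV} have since solved larger instances for $d\in\{3,4,5,7\}$.
At infinite order, the bound of Davie and Reeds~\cite{DR} was raised to $6\pi/11$ by Saha et al.~\cite{SLX} and then to $1.773$ by Heilman, Jones, and Malavolta~\cite{HJM}.

Between these two ends, Bene and Vértesi~\cite{BV} evaluated the Davie--Reeds construction in finite dimension and proposed a cubic kernel that appears to do much better.
They found the parameter at which hemispherical strategies become unstable and conjectured that these strategies are optimal up to that point.
This would give $K_G(d)\geq\Kc(d)$, where
\begin{equation}
\Kc(d)=\frac{\pi\gamma(d)}{2}\,\frac{3(d+1)(3d+7)}{4(d+2)(2d+3)},\qquad
\gamma(d)=\frac2d\left(\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}\right)^2 .
\end{equation}

In this article, we prove this bound for every $d$, and we improve on it for $4\leq d\leq9$ and for $d\geq46$.
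We split a pair of strategies into its agreement and disagreement parts and reduce to a problem in one variable, following~\cite{DR,SLX}.
Two further ingredients take us to the critical parameter.
The first is a pointwise nonnegative kernel on each meridian, which gives an estimate that is sharp near the hemispheres.
The second is Bell's original inequality~\cite{Bel64}, which controls strategies far from them.

We fix the notation in Section~\ref{sec:prelim}, state and prove the bounds in Section~\ref{sec:low}, and list what remains open in Section~\ref{sec:disc}.

\section{Preliminaries}
\label{sec:prelim}

For a real matrix $M$, let $\SDP_d(M)$ be the maximum of $\sum_{x,y}M_{xy}\langle a_x,b_y\rangle$ over $a_x,b_y\in S^{d-1}$, so that $K_G(d)=\sup_M\SDP_d(M)/\SDP_1(M)$.
For a bounded operator $T$ on the $L^2$ space of a probability measure, let $\SDP_1(T)$ be the supremum of $\langle f,Tg\rangle$ over $|f|,|g|\leq1$.
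Every measurable map $U$ into $S^{d-1}$ satisfies
\begin{equation}
\sum_{i=1}^d\langle U_i,TU_i\rangle\leq K_G(d)\,\SDP_1(T).
\label{eq:disc}
\end{equation}
Indeed, if $U$ has finitely many level sets $E_x$, this is the definition applied to $M_{xy}=\langle 1_{E_x},T1_{E_y}\rangle$, and the general case follows by uniform approximation.

Let $\sigma$ be the uniform probability measure on $S^{d-1}$, and let $\Pi_j$ project onto the spherical harmonics of degree $j$.
We study
\begin{equation}
T_\lambda=\Pi_1-\lambda\Pi_3,\qquad\text{with critical parameter}\qquad\lambda_d=\frac{2(d+1)(d+3)}{(d+4)(3d+7)} .
\end{equation}
Taking the identity for $U$ in \eqref{eq:disc} gives $K_G(d)\geq1/\SDP_1(T_\lambda)$.
The kernel $\langle v,v'\rangle-c\langle v,v'\rangle^3$ of~\cite{BV} is proportional to $T_\lambda$ with $\lambda=6c/((d+4)(d+2-3c))$.
Their Conjecture~1 thus says that $f=g=\sgn v_1$ attains $\SDP_1(T_\lambda)$ for $0\leq\lambda\leq\lambda_d$.

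We write $W=\|\Pi_1\sgn v_1\|^2=2/(\pi\gamma(d))$.
We also use the classical inequality~\cite{Wat59}
\begin{equation}
\Gamma(y+1)^2>(y+\tfrac14)\,\Gamma(y+\tfrac12)^2\qquad(y>0),
\label{eq:wallis}
\end{equation}
which implies $1/W\leq\pi d/(2d+1)$.
Decimal parameters below are exact, and numerical bounds are rounded in the safe direction.

\section{Lower bounds on $K_G(d)$}
\label{sec:low}

\begin{theorem}
\label{thm}
For every $d\geq3$, we have $K_G(d)\geq\Kc(d)$. More precisely:
\begin{enumerate}
\item[(a)] For $4\leq d\leq45$ and $0\leq\lambda\leq\lambda_d$, the strategies $f=g=\sgn v_1$ attain $\SDP_1(T_\lambda)$.
\item[(b)] For $4\leq d\leq9$, the strictly larger bounds of Table~\ref{tab:main} hold.
\item[(c)] For every $d$,
\begin{equation}
K_G(d)\geq1.773\,\gamma(d)\left(1-\frac{0.32726}{d+2}-\frac{0.18}{(d+2)(d+4)}\right),
\label{eq:high}
\end{equation}
and the right-hand side exceeds $\Kc(d)$ when $d\geq46$.
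\end{enumerate}
\end{theorem}

The case $d=3$ is already known, since $\Kc(3)=64/45$ lies below the bound of~\cite{DVP}.
Parts (a) and (b) form the core of this work and need only the explicit evaluations displayed below.
Part (c) is a short deduction from the computer-assisted theorem of~\cite{HJM}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$d$ & Ref.~\cite{DVP} & Davie--Reeds~\cite{BV} & Conjectured~\cite{BV} & Theorem~\ref{thm} & Upper bound\\\hline
4 & 1.4857 & 1.4524 & 1.4983 & \textbf{1.5005} & 1.5341\\
5 & 1.4933 & 1.4941 & 1.5472 & \textbf{1.5493} & 1.6062\\
6 & 1.4933 & 1.5227 & 1.5812 & \textbf{1.5832} & 1.6311\\
7 & 1.4933 & 1.5437 & 1.6062 & \textbf{1.6081} & 1.6497\\
8 & 1.4933 & 1.5596 & 1.6253 & \textbf{1.6270} & 1.6642\\
9 & 1.4933 & 1.5722 & 1.6404 & \textbf{1.6420} & 1.6757\\
10 & 1.4933 & 1.5823 & 1.6526 & \textbf{1.6526} & 1.6852\\
16 & 1.4933 & 1.6170 & 1.6946 & \textbf{1.6946} & 1.7188\\
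24 & 1.4933 & 1.6367 & 1.7185 & \textbf{1.7185} & 1.7388\\
45 & 1.4933 & & 1.7410 & \textbf{1.7410} & 1.7799\\
100 & 1.4933 & & 1.7553 & \textbf{1.7584} & 1.7799\\\hline
\end{tabular}
\caption{Lower bounds on $K_G(d)$. The finite-matrix refinements of~\cite{MDBV} are not listed. The upper bounds come from~\cite{Cap} for $d=4$, from~\cite{Kri79} as tabulated in~\cite{BV} for $5\leq d\leq24$, and from the bound on $K_G$ in~\cite{HJM} for the last two rows.}
\label{tab:main}
\end{table}

\subsection{Reduction to meridians}

Until Section~\ref{sec:high}, we assume $4\leq d\leq45$ and put
\begin{equation}
n=d+3,\qquad z=\frac1n,\qquad\zeta=z-\frac1{48},\qquad
\beta=\frac{1-4z}{3(1-2z)(3-2z)},\qquad\chi=\frac{2(1-z)(1-4z)}{3-2z}.
\end{equation}
Then $\lambda_d=2(1-2z)/((1+z)(3-2z))$ and $\Kc(d)=1/(W(1-\beta))$.
We take $\lambda=\Lambda\lambda_d$ with $\Lambda=1+\delta$, where either $\delta=0$, or $d\leq9$ and $\delta=\zeta/4$.

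Parametrise the sphere by $v=C(x)(\sqrt z\,x,\omega)$, with $x\in\RR$, $\omega\in S^{d-2}$, and $C(x)=(1+zx^2)^{-1/2}$.
The measure $C^3\bd\sigma$ is proportional to $\bd\nu\,\bd\omega$, where $\bd\omega$ is the uniform probability measure and
\begin{equation}
\bd\nu=\tfrac12w(x)\,\bd x,\qquad w(x)=(1+zx^2)^{-n/2},\qquad
\int_0^\infty xw=\frac1{1-2z},\qquad\int_0^\infty x^3w=\frac2{(1-2z)(1-4z)}.
\label{eq:mom}
\end{equation}
Define $[k,p]=\int kp\,\bd\nu\,\bd\omega$ and $\|p\|_*^2=\int C^6p^2\bd\sigma/\int C^6\bd\sigma$.
There is a constant $Z>0$ such that, for $j\in\{1,3\}$,
\begin{equation}
\|\Pi_jk\|^2=Z\max_{p\in\mathcal P_j}\left(2[k,p]-\|p\|_*^2\right),
\label{eq:var}
\end{equation}
where $\mathcal P_j$ consists of the harmonics of degree $j$ divided by $C^3$.

Let $Y_i$ denote a harmonic of degree $i$ in $\omega$.
By separation of variables, the elements of $\mathcal P_3$ are the functions $Y_3+Y_2x+Y_1h_2+Y_0h_3$, and those of $\mathcal P_1$ are the functions $Y_1l_0+Y_0l_1$, with
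\[
h_2=(1-2z)x^2-1,\qquad h_3=(1-4z)x^3-3x,\qquad l_0=1+zx^2,\qquad l_1=x+zx^3 .
\]
Under the probability measure defining $\|\cdot\|_*$, the means of $x^2$, $x^4$, and $x^6$ are $1$, $3/(1-2z)$, and $15/((1-2z)(1-4z))$.
Therefore
\begin{equation}
\|h_2\|_*^2=2(1-z),\quad\|h_3\|_*^2=\frac{6(1-z)}{1-2z},\quad
\lambda_d\|l_0\|_*^2=\frac{2(1-z)}{3-2z},\quad\lambda_d\|l_1\|_*^2=\frac{2(1-z)}{(3-2z)(1-4z)}.
\label{eq:norms}
\end{equation}
Moreover, $[\sgn x,l_1]=1/(1-4z)$ and $[\sgn x,h_3]=-1/(1-2z)$.
Applying \eqref{eq:var} to $\sgn x$ gives $\lambda_dZ=\chi W$ and $\lambda_d\|\Pi_3\sgn x\|^2=\beta W$.
Hemispheres thus have the value $W(1-\Lambda\beta)$.

Now let $|f|,|g|\leq1$.
We may replace these functions by their odd parts.
Put $h=(f+g)/2$ and $k=(f-g)/2$, so that $|h|+|k|\leq1$, and rotate the sphere so that $\Pi_1h$ is a nonnegative multiple of $v_1$.
Define
\[
a=(1-4z)[\sgn x-h,l_1]\in[0,1],\qquad b=-(1-2z)[\sgn x-h,h_3].
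\]
Then
\begin{equation}
\|\Pi_1h\|^2=W(1-a)^2,\qquad\lambda_d\|\Pi_3h\|^2\geq\beta W(1-b)^2 .
\label{eq:h}
\end{equation}
Our task is to bound the excess over hemispheres,
\[
X=\langle f,T_\lambda g\rangle/W-(1-\Lambda\beta).
\]

\begin{proposition}
\label{prop:red}
Let $N(k)=Z^{-1}(\|\Pi_3k\|^2-\lambda^{-1}\|\Pi_1k\|^2)$. Suppose that
\begin{equation}
N(k)\leq A+2[|k|,\Psi],\qquad\text{where}\quad\Psi(x)=(1-t)|x|+(\tfrac16+z-u)|x|^3
\label{eq:cert}
\end{equation}
has nonnegative coefficients. With $\eta_1=2(t-4zt+3u)/(3-2z)$ and $\eta_3=6(u-zt)$, we have
\begin{align}
X&\leq a^2+2\delta a+\Lambda\left(\chi A-2\eta_1a+\beta(2\eta_3b-b^2)\right)\label{eq:X1}\\
&\leq a^2+2\delta a+\Lambda\left(\chi A-2\eta_1a+\beta\eta_3^2\right).\label{eq:X2}
\end{align}
\end{proposition}

\begin{proof}
Since $\langle f,T_\lambda g\rangle=\langle h,T_\lambda h\rangle-\langle k,T_\lambda k\rangle$, Eq.~\eqref{eq:h} gives
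\[
\langle f,T_\lambda g\rangle/W\leq(1-a)^2-\Lambda\beta(1-b)^2+\Lambda\chi N(k).
\]
The identity $(1-z)(px+qx^3)=(p-4zp+3q)l_1+(q-zp)h_3$ shows that
\[
\chi[\sgn x-h,px+qx^3]=\frac{2(p-4zp+3q)}{3-2z}\,a-6\beta(q-zp)\,b .
\]
As $|k|\leq1-h\sgn x$, it follows that $\chi[|k|,\Psi]\leq(1-\eta_1)a-\beta(1-\eta_3)b$.
Substitution gives \eqref{eq:X1}, and maximising over $b$ gives \eqref{eq:X2}.
\end{proof}

\subsection{A nonnegative kernel on each meridian}

We next give a sufficient condition for \eqref{eq:cert}.
Fix $\xi,c,\theta>0$ and $\tau\geq0$, and write $\tilde x=\sgn(x)\min(|x|,\xi)$.
Define
\begin{gather*}
\cE(x,y)=1+c(\tilde x^2-\tau)(\tilde y^2-\tau),\qquad
\cO(x,y)=\tilde x\tilde y\left(1.25+(1.2-\tilde x^2)(1.2-\tilde y^2)\right),\\
R(x)=\int_0^{|x|}\cE(x,y)w(y)\,\bd y,\qquad\rho(x)=\theta\,(|x|-\xi)_+(|x|+\xi)^2 .
\end{gather*}
Note that $\cE+\cO=\sum_i\phi_i(\tilde x)\phi_i(\tilde y)$, where $(\phi_i)=(1,\sqrt{1.25}\,x,\sqrt c\,(x^2-\tau),x^3-1.2x)$.
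On cubic polynomials $P=\sum_i\alpha_i\phi_i$, consider the quadratic form
\[
\cN(P)=\sum_i\alpha_i^2+\int_{|x|>\xi}\frac{(P(x)-P(\tilde x))^2}{2\rho(x)}\,\bd\nu(x).
\]

\begin{proposition}
\label{prop:ker}
Assume that $\cE\geq|\cO|$, that $\cN(x)\leq1$, and that, for some $s,s'\in\RR$,
\begin{align}
\cN(x^2-s)&\leq B_2:=\frac{2(1+zs)^2}{1-z}-\Lambda\frac{2(1-s+2zs)^2}{(1-z)(3-2z)},\label{eq:B2}\\
\cN(x^3-s'x)&\leq B_3:=\frac{6(1+zs')^2}{(1-z)(1-2z)}-\Lambda\frac{2(3-s'+4zs')^2}{(1-z)(1-4z)(3-2z)}.\label{eq:B3}
\end{align}
Then $N(k)\leq2[|k|,R+\rho]$ whenever $|k|\leq1$.
In particular, \eqref{eq:cert} holds with $A=2\int_0^\infty(R+\rho-\Psi)_+w$.
\end{proposition}

\begin{proof}
Fix $\omega$ and a cubic $P$, and put $r(x)=P(x)-P(\tilde x)$.
Completing squares and using $k^2\leq|k|$, we get
\[
2\int k(x)P(\tilde x)\,\bd\nu\leq\sum_i\alpha_i^2+\iint(\cE+\cO)(x,y)k(x)k(y)\,\bd\nu\,\bd\nu,
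\qquad 2kr\leq\frac{r^2}{2\rho}+2\rho|k|\quad(|x|>\xi).
\]
The kernel is nonnegative, so we may bound $k(x)k(y)$ by the value of $|k|$ at whichever of $x$ and $y$ is farther from the origin.
Since $\cO$ is odd in each variable, the double integral is then at most $2\int|k|R\,\bd\nu$.
Hence
\begin{equation}
2\int kP\,\bd\nu\leq\cN(P)+2\int|k|(R+\rho)\,\bd\nu .
\label{eq:fibre}
\end{equation}

By \eqref{eq:var}, $N(k)=\max_{p\in\mathcal P_3}\min_{l\in\mathcal P_1}\left(2[k,p+l]-\|p\|_*^2+\lambda\|l\|_*^2\right)$.
We have
\[
(1-z)(x^2-s)=(1+zs)h_2+(1-s+2zs)l_0,\qquad
(1-z)(x^3-s'x)=(1+zs')h_3+(3-s'+4zs')l_1 .
\]
Given $p$, we can therefore choose $l$ such that, by \eqref{eq:norms},
\[
p+l=Y_3+Y_2x+Y_1(x^2-s)+Y_0(x^3-s'x),\qquad
\|p\|_*^2-\lambda\|l\|_*^2=\|Y_3\|^2+\|Y_2\|^2+B_2\|Y_1\|^2+B_3Y_0^2 .
\]
Apply \eqref{eq:fibre} to $P=p+l$ and average over $\omega$.
The $Y_i$ are mutually orthogonal, so the cross terms of $\cN(P)$ disappear.
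Since $\cN(1)=1$, the assumptions bound the mean of $\cN(P)$ by $\|p\|_*^2-\lambda\|l\|_*^2$, as required.
\end{proof}

\subsection{Explicit certificates}

We use a family $\cC_t$ of parameters, with $0\leq t\leq0.2$, and one further choice $\cC_*$ when $d\geq10$:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
& $t$ & $u$ & $\xi$ & $c$ & $\tau$ & $\theta_0$ & $s$\\\hline
$\cC_t$ & $t$ & $0.35t$ & $1$ & $1.1+0.6t$ & $1.5t$ & $0.157-0.23t$ & $0.43+t$\\
$\cC_*$ & $0.29$ & $0.1025$ & $1.2$ & $1.1$ & $0.45$ & $0.079$ & $0.7$\\\hline
\end{tabular}
\end{center}
In all cases $\theta=\theta_0+\frac23\zeta$.
We take $s'=3$ for $d\leq9$ and $s'=2.5$ for $d\geq10$.

\begin{proposition}
\label{prop:num}
Inequality \eqref{eq:cert} holds for all $|k|\leq1$ with $A=2.13t^2$ for $\cC_t$, and with $A=0.169$ for $\cC_*$.
For $\cC_t$, it also holds with $A=2.13t^2/(1+1.8\zeta)$ if $t\leq0.14$, and with $A=0.073$ if $t=0.2$.
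\end{proposition}

\begin{proof}
Steps 1 and 2 check the assumptions of Proposition~\ref{prop:ker}, and Steps 3 to 5 bound $A$.

\medskip\noindent\emph{Step 1: positivity.}
It suffices to show $\cE\geq\cO$ on $[0,\xi]^2$, where $\cO\geq0$.
For fixed $p=xy$, the difference is affine in $x^2+y^2$, so only the cases $x=y$ and $x=\xi$ matter.

Let $x=y$.
If $p\leq0.45$, then $\cO\leq0.82<\cE$.
Otherwise, since $c\geq1.1$ and $\tau\leq0.45$,
\[
\cE-\cO\geq1+1.1(p-0.45)^2-1.25p-p(1.2-p)^2=0.00675+(p-0.8)^2(1.9-p)>0 .
\]
If $x=\xi=1$, then $\cE\geq0.74+0.85y^2\geq1.49y\geq\cO$.
If $x=\xi=1.2$, then
\[
\cE-\cO=0.50995-1.1544y+1.089y^2-0.288y^3\geq0.5-1.16y+0.74y^2>0 .
\]

\medskip\noindent\emph{Step 2: the three bounds on $\cN$.}
We have $(x-\xi)/(x+\xi)^2\leq x/(17\xi^2)$, $\int_0^1xw\geq3/8$, and $\xi^2\theta\geq0.111+\frac23\zeta$.
Thus
\[
\cN(x)\leq0.8+\frac{(1-2z)^{-1}-3/8}{34\,(0.111+\frac23\zeta)}\leq1 .
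\]
The last inequality holds at $z=1/48$ and $z=1/7$, hence in between by convexity of the numerator.

Put $I_0=\int_\xi^\infty(x-\xi)w$ and $I_1=\int_\xi^\infty(x-\xi)(x^2-0.86)w$.
Then
\begin{equation}
\cN(x^2-s)=\frac1c+(s-\tau)^2+\frac{I_0}{2\theta},\qquad
\cN(x^3-s'x)\leq1+0.8(s'-1.2)^2+\frac{I_1}{2\theta}.
\label{eq:NN}
\end{equation}
For the second formula, set $m=s'-\xi^2$ and note that $(x-\frac m{x+\xi})^2\leq x^2-m+\frac{m^2}{4\xi^2}\leq x^2-0.86$ for $x\geq\xi$.

By \eqref{eq:wallis},
\[
\int_0^\infty w=\frac{\sqrt{\pi n}\,\Gamma(\frac{n-1}2)}{2\,\Gamma(\frac n2)}\geq\sqrt{\frac\pi2}\,\frac{\sqrt{n(n-1/2)}}{n-1}\geq L:=1.2533+\frac{0.9337z}{1-z}.
\]
Also $\int_0^\infty x^2w=(1-3z)^{-1}\int_0^\infty w$ and $1-\frac{x^2}2\leq w\leq1-\frac{x^2}2+\frac9{56}x^4$.
Writing $\int_\xi^\infty=\int_0^\infty-\int_0^\xi$ and using \eqref{eq:mom}, we obtain
\[
I_0\leq\bar I_0:=\frac1{1-2z}-\xi L+i_0,\qquad
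I_1\leq\bar I_1:=\frac2{(1-2z)(1-4z)}-\frac{0.86}{1-2z}-\xi\left(\frac1{1-3z}-0.86\right)L-i_1 .
\]
Here $(i_0,i_1)=(0.4637,0.3246)$ for $\xi=1$, and $(i_0,i_1)=(0.6496,0.4095)$ for $\xi=1.2$.
Both bounds are convex in $z$, because their Taylor coefficients of positive order are positive.

Condition \eqref{eq:B2} is convex in $t$, so we only check $\cC_0$, $\cC_{0.2}$, and $\cC_*$.
When $\delta=0$,
\[
B_2=\frac{4+4s-2s^2+(8s+6s^2)z+4s^2z^2}{3-2z},
\]
whose derivative in $z$ is at least $2.705$.
Taking $\delta=\zeta/4$ lowers $B_2$ by at most $0.105\zeta$.
Hence $B_2-1/c-(s-\tau)^2\geq m_0+2.6\zeta$, with $m_0=0.7466$, $1.0595$, and $1.0561$ in the three cases.
Convexity gives $\bar I_0\leq0.2341+1.81\zeta$ for $\xi=1$, and $\bar I_0\leq0.1653+1.81\zeta$ for $\xi=1.2$.
In each case, this is at most $2(\theta_0+\frac23\zeta)(m_0+2.6\zeta)$, coefficient by coefficient, which proves \eqref{eq:B2}.

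For \eqref{eq:B3}, we evaluate the second bound in \eqref{eq:NN} with $\bar I_1$ and take the worst case among the certificates in use:
\begin{center}
\begin{tabular}{|c|cccccc|cccc|}
\hline
$n$ & 7 & 8 & 9 & 10 & 11 & 12 & 13 & 20 & 30 & 48\\\hline
$\cN\leq$ & 13.35 & 11.46 & 10.38 & 9.69 & 9.22 & 8.87 & 7.88 & 7.02 & 6.68 & 6.50\\
$B_3\geq$ & 13.92 & 13.44 & 12.77 & 12.14 & 11.58 & 11.09 & & 7.97 & 7.23 & 6.69\\\hline
\end{tabular}
\end{center}
This settles $n\leq12$.
For $n\geq13$, the number $B_3$ increases with $z$, since its first term has derivative at least $48$ and the subtracted term has derivative at most $42$.
The ratio $\bar I_1/\theta$ of a convex function to an affine one is largest at an end of any interval.
The table therefore proves \eqref{eq:B3} on each of the ranges $[13,20]$, $[20,30]$, and $[30,48]$.

\medskip\noindent\emph{Step 3: reduction to $n=48$.}
We have $0\leq\partial_zw\leq x^4w/4$, $x^2w\leq0.9$, and $0\leq\cE\leq2.1$.
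For $x\geq0$, this gives $\partial_zR\leq x^3/6$.
Moreover, $\partial_z\rho\leq\frac23\cdot\frac{32}{27}x^3$ and $\partial_z\Psi=x^3$.
Consequently, $D=\Psi-R-\rho$ satisfies
\begin{equation}
D\geq D|_{n=48}\quad\text{for }x\geq\xi,\qquad D\geq D|_{n=48}+\tfrac56\zeta x^3\quad\text{for }0\leq x\leq\xi .
\label{eq:mono}
\end{equation}
Along the family $\cC_t$, we have $\partial_t^2\cE=4.5c-1.8(\tilde x^2+\tilde y^2-3t)>0$.
So $D$ is concave in $t$, and $A=2\int_0^\infty(-D)_+w$ is convex in $t$.

\medskip\noindent\emph{Step 4: $D\geq0$ for $x\geq\xi$.}
By Step 3, we may take $n=48$ and consider only $\cC_0$, $\cC_{0.2}$, and $\cC_*$.
With $J(x)=\int_0^xw$ and $J_2(x)=\int_0^xy^2w(y)\,\bd y$,
\[
R(x)=\left(1+c(\xi^2-\tau)^2\right)J(x)-c(\xi^2-\tau)\left(\xi^2J(\xi)-J_2(\xi)\right).
\]
The binomial series gives $J_2(1)=0.24960$, $J_2(1.2)=0.38229$, and the values of $J$ below, all within $10^{-5}$.
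\begin{center}
\begin{tabular}{|c|cccccc|}
\hline
$x$ & 1 & 1.2 & 1.4 & 1.6 & 1.8 & 2\\\hline
$J(x)$ & 0.85635 & 0.96643 & 1.05370 & 1.12044 & 1.16974 & 1.20497\\\hline
$\cC_0$: $D\geq$ & 0.056 & 0.009 & 0.007 & 0.045 & 0.119 & 0.22\\
$\cC_{0.2}$: $D\geq$ & 0.067 & 0.029 & 0.021 & 0.038 & 0.078 & 0.13\\
$\cC_*$: $D\geq$ & & 0.089 & 0.029 & 0.007 & 0.015 & 0.047\\\hline
\end{tabular}
\end{center}
On $[\xi,2]$ we have $|w'|\leq0.6$, and hence $D''\leq1.32$.
Between two nodes, $D$ is thus at least $0.007-1.32\cdot0.2^2/8>0$.
The quadratic polynomial $(\Psi-\rho)'$ has minimum at least $0.88$, $0.27$, and $0.32$ in the three cases.
For $x\geq2$, the derivative $R'$ is at most $0.31$, $0.24$, and $0.31$, respectively, so $D$ increases there.

\medskip\noindent\emph{Step 5: the range $x\leq\xi$.}
Put $y=x^2$ and $G(y)=-D(x)/x$, so that $A=\int_0^{\xi^2}G_+w\,\bd y$.
In this range,
\[
R=(1+c\tau^2)J-c\tau(x^2J+J_2)+cx^2J_2 .
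\]
For $n=48$, write $w=\sum_i(-1)^iw_iy^i$, where $w_0=1$ and $w_{i+1}=w_i(1+i/24)/(2i+2)$.
Then $R/x=\sum_i(-1)^ir_iy^i$, with $w_{-1}=w_{-2}=0$ and
\[
r_i=\frac{(1+c\tau^2)w_i}{2i+1}+c\tau w_{i-1}\left(\frac1{2i-1}+\frac1{2i+1}\right)+\frac{c\,w_{i-2}}{2i-1}.
\]
The terms decrease from $i=2$ on.
Together with \eqref{eq:mono}, this gives, for every $n$,
\[
G(y)+\tfrac56\zeta y\leq\bar G(y):=(t+c\tau^2)-(r_1+\tfrac3{16}-u)y+r_2y^2-r_3y^3+r_4y^4 .
\]

For $\cC_{0.2}$ and $\cC_*$, respectively, $\bar G$ is at most
\begin{gather*}
0.3098-0.7904y+0.5332y^2-0.1420y^3+0.0253y^4,\\
0.5128-0.9487y+0.5306y^2-0.1362y^3+0.0239y^4 .
\end{gather*}
These polynomials are convex and negative at $y=\xi^2$.
They change sign in $(0.60,0.61)$ and $(0.92,0.93)$, where they are below $0.0002$.
For $y\leq1$, convexity gives $w\leq(1+y/7)^{-7/2}\leq1-0.37y$.
Integrating their positive parts against this weight yields $A\leq0.0726$ and $A\leq0.1682$.

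Finally, consider $\cC_t$ with $t\leq0.14$.
As $r_3-r_4\geq0.09$, replacing the last two terms of $\bar G$ by $-0.09y^3$ gives a majorant $\hat G$ that is convex on $[0,1]$.
Substituting the parameters, we find
\[
\hat G(0)\leq1.373t,\qquad\hat G(3.1t)\leq t(-0.097+0.53t+0.5t^2)\leq0,\qquad\hat G(1)\leq-0.051-0.21t+1.4t^2<0 .
\]
Therefore $G_+\leq\left(1.373(t-y/3.1)-\frac56\zeta y\right)_+$, and $w\leq1$ gives $A\leq2.13t^2/(1+1.8\zeta)$.
The tangent to $2.13t^2$ at $t=0.14$ exceeds $0.073$ at $t=0.2$.
Convexity of $A$ then extends the bound $A\leq2.13t^2$ to $[0.14,0.2]$.
\end{proof}

\subsection{Strategies with a small linear part}

These certificates are too weak when $a$ is large, and so is Parseval's identity once $\lambda$ exceeds the value of the hemispheres.
We need to know that a bounded function cannot put almost unit weight on degrees one and three.
Set
\[
\kappa_1=1.1638,\qquad\kappa_3=\kappa_1+0.06078\,\frac{d+2}{d-1},\qquad\varepsilon=\frac{18}{d^2-1}.
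\]

\begin{proposition}
\label{prop:bell}
Every odd function $f:S^{d-1}\to[-1,1]$ satisfies
\begin{equation}
(\kappa_1+\varepsilon)\|\Pi_1f\|^2+(\kappa_3+\varepsilon)\|\Pi_3f\|^2\leq1+\varepsilon .
\label{eq:bell}
\end{equation}
Consequently,
\begin{equation}
X\leq F(a)-2\Lambda\beta(1-b)^2,\qquad
F(a):=(1-a)^2-1+\Lambda\beta+\lambda\,\frac{(1+\varepsilon)\frac{\pi d}{2d+1}-(\kappa_1+\varepsilon)(1-a)^2}{\kappa_3+\varepsilon}.
\label{eq:X3}
\end{equation}
The function $F$ is convex and decreasing on $[0,1]$.
\end{proposition}

\begin{proof}
Bell's inequality reads $f(v)f(v')+f(v')f(v'')-f(v)f(v'')\leq1$.
Take three points on a great circle with $\langle v,v'\rangle=\langle v',v''\rangle=0.91$ and $\langle v,v''\rangle=0.6562$, and average over rotations.
If $P_j$ denotes the Gegenbauer polynomial of $S^{d-1}$ with $P_j(1)=1$, we obtain
\[
\sum_{j\text{ odd}}\left(2P_j(0.91)-P_j(0.6562)\right)\|\Pi_jf\|^2\leq1 .
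\]
Since $P_3(x)=x-\frac{d+2}{d-1}x(1-x^2)$, the first two coefficients are at least $\kappa_1$ and $\kappa_3$.

For odd $j\geq5$, let $x_j$ be the largest critical point of $P_j$ and put $\mu_j=-P_j(x_j)$.
We use two classical facts: $|P_j|\leq\mu_j$ on $[0,x_j]$~\cite[Theorem~7.33.1]{Sze}, and $\mu_j$ decreases with $j$~\cite{Sza50}.
As $P_j$ increases on $[x_j,1]$, we have $P_j(0.91)\geq-\mu_j$ and $P_j(0.6562)\leq\max(P_j(0.91),\mu_j)$.
The $j$th coefficient is thus at least $-3\mu_5$.
For $y=x\sqrt{d+6}\geq0$,
\[
(d^2-1)P_5(x)=(d+4)(d+6)x^5-10(d+4)x^3+15x\geq\frac{d+4}{(d+6)^{3/2}}(y^5-10y^3+15y)\geq-0.253\cdot23>-6 .
\]
Hence $3\mu_5\leq\varepsilon$, and adding $\varepsilon\sum_j\|\Pi_jf\|^2\leq\varepsilon$ proves \eqref{eq:bell}.

Averaging \eqref{eq:bell} over $f$ and $g$ gives
\[
(\kappa_1+\varepsilon)\|\Pi_1h\|^2+(\kappa_3+\varepsilon)\left(\|\Pi_3h\|^2+\|\Pi_3k\|^2\right)\leq1+\varepsilon .
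\]
Insert this in $\langle f,T_\lambda g\rangle\leq\|\Pi_1h\|^2-\lambda\|\Pi_3h\|^2+\lambda\|\Pi_3k\|^2$ and use \eqref{eq:h} to get \eqref{eq:X3}.
The last claim follows from $\lambda<1$ and $\kappa_1<\kappa_3$.
\end{proof}

\subsection{Exact results up to order 45}

We now prove parts (a) and (b) of Theorem~\ref{thm}.
For (a), it suffices to show $X\leq0$ when $\delta=0$.
Indeed, hemispheres are optimal for $\lambda=0$ by \eqref{eq:h}, and the value of any pair of strategies is affine in $\lambda$.

\begin{proof}[Proof for $10\leq d\leq45$]
The quantity $F(a)$ increases with $\lambda$, $\beta$, $d/(2d+1)$, and $\varepsilon$, and decreases with $\kappa_3$.
On a range of dimensions, we may therefore evaluate $\varepsilon$ at the lower end and the other four at the upper end.
The ranges $[10,25]$, $[26,42]$, and $[43,45]$ give $F(0.53)\leq-0.014$, $-0.001$, and $-0.0002$, and each gives $F(0.49)\leq0.016$.
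Thus $X\leq0$ when $a\geq0.53$, and $F(a)\leq0.4(0.53-a)$ on $[0.49,0.53]$.

For smaller $a$, we use $(3-2z)\beta\leq(1-2z)/3$ and put
\[
H=(3-2z)a^2+2A(1-z)(1-4z)-4(t-4zt+3u)a .
\]
Then \eqref{eq:X2} gives
\begin{equation}
(3-2z)X\leq H+\frac{1-2z}3\,\eta_3^2 .
\label{eq:fin1}
\end{equation}
For $a\leq0.3$, apply this to $\cC_t$ with $t=2a/3$ and $A=2.13t^2$.
For $0.3\leq a\leq0.49$, apply it to $\cC_*$.
For $0.49\leq a\leq0.53$, add one half of \eqref{eq:X3} to \eqref{eq:X1} for $\cC_*$ and maximise over $b$, which gives
\begin{equation}
\tfrac32(3-2z)X\leq H+0.2(3-2z)(0.53-a)+\frac{1-2z}3\left(\frac{(1+\eta_3)^2}2-1\right).
\label{eq:fin2}
\end{equation}
Both $\eta_3$ and the last bracket are positive, decreasing, and convex for $z\in[1/48,1/13]$.
Both right-hand sides are therefore convex in $z$, and for $\cC_*$ they are also convex in $a$.
It remains to bound them at the ends of the ranges:
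\begin{center}
\begin{tabular}{|c|c|cc|cc|}
\hline
& \eqref{eq:fin1}, $\cC_{2a/3}$ & \multicolumn{2}{c|}{\eqref{eq:fin1}, $\cC_*$} & \multicolumn{2}{c|}{\eqref{eq:fin2}, $\cC_*$}\\
& $a\leq0.3$ & $a=0.3$ & $a=0.49$ & $a=0.49$ & $a=0.53$\\\hline
$z=1/48$ & $-0.03a^2$ & $-0.011$ & $-0.003$ & $-0.007$ & $-0.002$\\
$z=1/13$ & $-0.25a^2$ & $-0.072$ & $-0.031$ & $-0.046$ & $-0.034$\\\hline
\end{tabular}
\end{center}
No entry is positive, so $X\leq0$.
\end{proof}

\begin{proof}[Proof for $4\leq d\leq9$]
First take $\delta=\zeta/4$.
Let $M_t(a)$ be the right-hand side of \eqref{eq:X2} for $\cC_t$, with the sharper values of $A$ in Proposition~\ref{prop:num}.
For $t\leq0.14$,
\[
M_t(a)=a^2+2\delta a+\Lambda(Et^2-2eta),\qquad e=\frac{4.1-8z}{3-2z},\qquad E=\frac{2.13\chi}{1+1.8\zeta}+36\beta(0.35-z)^2 .
\]
If $a\leq a_1:=0.14E/e$, choose $t=ea/E$.
With $S=\Lambda e^2/E-1$, this gives $X\leq2\delta a-Sa^2\leq\delta^2/S$.
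We use $M_{0.14}$ on $[a_1,0.16]$, then $M_{0.2}$ on $[0.16,a_2]$, and $F$ on $[a_2,1]$, with the following values:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$d$ & $S\geq$ & $a_2$ & $M_{0.14}(0.16)\leq$ & $M_{0.2}(0.16)\leq$ & $M_{0.2}(a_2)\leq$ & $F(a_2)\leq$\\\hline
4 & 1.085 & 0.30 & $-0.003$ & $-0.011$ & $-0.0013$ & $-0.068$\\
5 & 0.815 & 0.30 & $-0.003$ & $-0.010$ & $-0.0032$ & $-0.042$\\
6 & 0.651 & 0.30 & $-0.003$ & $-0.009$ & $-0.0045$ & $-0.023$\\
7 & 0.539 & 0.30 & $-0.003$ & $-0.008$ & $-0.0054$ & $-0.008$\\
8 & 0.459 & 0.33 & $-0.003$ & $-0.007$ & $-0.0007$ & $-0.016$\\
9 & 0.397 & 0.33 & $-0.003$ & $-0.006$ & $-0.0014$ & $-0.006$\\\hline
\end{tabular}
\end{center}
Each $M_t$ is convex in $a$ and $F$ is decreasing, so $X\leq\delta^2/S$ for all $a$.
Hence
\begin{equation}
K_G(d)\geq\frac{\pi\gamma(d)/2}{1-(1+\delta)\beta+\delta^2/S},\qquad\delta=\frac1{4(d+3)}-\frac1{192},
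\end{equation}
which gives the values in Table~\ref{tab:main} and proves (b).

Replacing $\delta$ by $0$ lowers $F$ and turns $M_t(a)$ into $(M_t(a)-\delta a(2-a))/\Lambda$, so the negative entries remain negative.
Moreover, $S>\delta$ means that $e^2>E$.
The same argument then gives $X\leq0$, which completes (a).
\end{proof}

\subsection{Higher orders}
\label{sec:high}

Let $\mathsf H_j$ project onto the Hermite polynomials of degree $j$ for the standard Gaussian measure.
Theorem~4.1 of~\cite{HJM} states that $Q=\sum_jq_j\mathsf H_j$ satisfies $\SDP_1(Q)\leq1000/1773$ in every dimension.
The nonzero coefficients, listed exactly in Eq.~(4.1) there, are $q_1=1$ and, to six decimal places,
\begin{align*}
(q_3,q_5,\ldots,q_{21})=(&-0.654510,\ -0.159926,\ 0.047785,\ 0.086466,\ 0.076372,\\
&0.072283,\ -0.004421,\ -0.058107,\ -0.041413,\ 0.016668).
\end{align*}
That work uses the vector strategy $U(x)=x/|x|$ in the limit of large dimension.
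We evaluate it on $\RR^d$ instead.

\begin{proof}[Proof of Theorem~\ref{thm}(c)]
By~\cite[Lemma~2.1]{BOV}, standard Gaussian vectors $x,x'\in\RR^d$ with correlation $r$ satisfy
\[
\mathbb E\langle U(x),U(x')\rangle=\gamma(d)\,r\;{}_2F_1\!\left(\tfrac12,\tfrac12;\tfrac d2+1;r^2\right).
\]
Comparing powers of $r$ gives $\|\mathsf H_{2i+1}U\|^2=\gamma(d)p_i$, where $p_i=(\frac12)_i^2/(i!\,(\frac d2+1)_i)$.
The $p_i$ decrease, and all partial sums of $q_7,q_9,\ldots,q_{21}$ are positive.
Summation by parts thus shows that $\sum_{i\geq3}q_{2i+1}p_i\geq0$.
Since $p_1=1/(2(d+2))$ and $p_2=9/(8(d+2)(d+4))$, inequality \eqref{eq:disc} yields \eqref{eq:high}.

For the comparison, write $\Kc(d)=\frac{9\pi}{16}\gamma(d)\big(1-\frac{d+4}{3(d+2)(2d+3)}\big)$.
The right-hand side of \eqref{eq:high} exceeds this by at least
\[
\frac{\gamma(d)}{d+2}\left[\big(0.00585(d+2)-0.28571\big)+\left(\frac{1.47}{2d+3}-\frac{0.32}{d+4}\right)\right].
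\]
The square bracket exceeds $0.004$ at $d=46$, and both of its terms are positive for $d\geq47$.
\end{proof}

\subsection{Implications for Bell nonlocality}

Comparing the last two columns of Table~\ref{tab:main} gives
\[
K_G(4)<K_G(5)<K_G(7)<K_G(10)<K_G(16)<K_G(45).
\]
By the discretisation behind \eqref{eq:disc} and Tsirelson's construction~\cite{Tsi87}, each step is witnessed by a Bell inequality with finitely many settings.
Its quantum violation cannot be reached with vectors of the smaller dimension.
The dimension witnesses proposed in~\cite{BV} rest on exceeding the upper bound on $K_G(7)$.
Theorem~\ref{thm} shows that sufficiently fine discretisations of their kernel do so for every $10\leq d\leq45$.
It does not determine the local bounds of the particular finite matrices studied there.

\section{Discussion}
\label{sec:disc}

We proved the lower bounds conjectured in~\cite{BV} at every order, which improves those of~\cite{DVP} for all $d\geq4$.
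For the orders $d\geq9$ in Table~\ref{tab:main}, the upper and lower bounds now differ by less than $2.3\%$.
Parts (b) and (c) of Theorem~\ref{thm} also show that $\Kc(d)$ is not the value of $K_G(d)$ for $4\leq d\leq9$ or $d\geq46$.

We obtain nothing new for $K_G(3)$.
Our proof also leaves the optimality of hemispheres open for $d=3$ and $d\geq46$, although the corresponding bounds on $K_G(d)$ hold.
The certificates have little room left at $d=45$, because Proposition~\ref{prop:ker} uses only the orthogonality of the transverse harmonics $Y_i$.
It treats $Y_3$ as if it could have constant modulus, which Proposition~\ref{prop:bell} rules out.
Using this restriction inside the meridian estimate seems a natural route to the remaining dimensions.

\end{document}
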